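# Learning Cell-Type Transition Rates from Single-Cell Lineage Tracing without Reconstructing the Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Lineage tracing experiments are usually run to learn how cells change type, spread between tissues and proliferate, yet the available guarantees concern recovery of the tree. For a population that doubles $h$ times, exact recovery requires order $h^2$ recording sites. We show that order $h$ sites suffice to learn the rates themselves, in the CRISPR-Cas9 model of Wang, Zhang, Khodaverdian and Yosef with a known editing rate.

Suppose that types follow an irreducible Markov chain, independent of the edits, with a small constant rate per generation. On any unknown tree whose edge lengths are all of order $1/h$, a polynomial-time estimator attains error $O(n^{-1/2})$ from $n$ cells, for any indel distribution and with missing data. This rate cannot be improved even if the tree is given. We obtain the same rate for division, death and transition rates in a supercritical, irreducible multi-type birth–death population with a known sampling fraction.

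For a fixed finite indel distribution, the order $h$ is optimal in both models. For each $\epsilon>0$, a sufficiently small multiple of $h$ sites forces error of order at least $n^{-\epsilon}$ on the complete binary tree. In the birth–death model, it can leave even the direction of a three-type cycle undetermined.

## Introduction

CRISPR-Cas9 recorders accumulate heritable edits that are read out at the end of an experiment [2], often together with each cell's expression profile or tissue of origin. The usual analysis first builds a phylogeny and then uses it to estimate quantities such as the rates and routes of metastasis [3].

Theory has concentrated on the first step. Wang, Zhang, Khodaverdian and Yosef [1] proved that a tree with $n$ leaves, height 1 and minimum edge length $\ell$ can be recovered from $O(\log n/\ell^2)$ characters. With no missing data, and with bounds on the longest edge and on homoplasy, they improved this to $O(\log n/\ell)$. An et al. [4] gave guarantees for Neighbor-Joining that allow unknown parameters and missing data. Wang et al. concluded that existing recorders fall well short of exact reconstruction, and recent mouse embryo trees still resolve only about three quarters of the divisions [5]. This raises a basic design question: how many sites are needed to learn the process that the tree was meant to reveal?

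Several methods estimate that process. Kin correlation analysis [6], PATH [7], state-dependent birth–death likelihoods [8] and lineage inpainting [5] take a tree as input. Bayesian methods average over trees [9], and moment methods have been developed for independent clones with static barcodes [10]. To our knowledge, none of this work determines how many evolving sites the estimation requires.

In this paper we show that, under the assumptions above, the answer is $\Theta(1/\ell)$: a constant number of sites per generation. With that many sites, every method misses a constant fraction of the sister pairs of a complete binary tree. We therefore do not try to make individual errors rare. Instead, we replace the triplets oracle of [1] by a signed weight whose errors cancel in expectation, and we use edit counts to cancel the unknown divergence times. The resulting estimating equation has negligible bias. The lower bounds show that, with fewer sites, large groups of cells share each barcode, and sampling noise within those groups hides the dynamics.

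Several ingredients are borrowed. The role of triples in identifying non-reversible dynamics is known from [6, 11]. Comparing similarities within a triplet is the idea behind the oracle of [1]. Our treatment of divergence times is a corrected estimating equation in the sense of Nakamura [12], built from Nelson–Aalen increments [13]. One of the lower bounds uses Lindeberg's replacement method.

| Parameter | Description |
|---|---|
| $k$, $n$ | Numbers of characters and of observed cells |
| $\lambda$, $p_d$ | Editing rate and missing data probability |
| $\ell$ | Time scale of one generation, relative to the height of the tree |
| $g$ | Time scale on which observed cells have observed relatives |
| $s$, $Q$, $R$ | Number of types, their rate matrix, and an upper bound on its rates |

Table 1: The main parameters.

## Problem Setup and Model Assumptions

### Generative Process

Let $\mathcal T$ be an unknown rooted binary tree with $n\ge3$ leaves, all at distance 1 from the root. The root may have a single child. The *age* of a point is 1 minus its depth. We write $\tau(a,b)$ for the age of the lowest common ancestor $LCA(a,b)$, and $(a,b|c)$ for a triplet with outgroup $c$. The age of a pair or triplet is the age of its LCA.

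The characters evolve as in [1]. Each of $k$ independent characters is unedited at the root and is edited irreversibly at the known rate $\lambda$. An edit has one of $m\ge1$ outcomes, with probabilities $q_1,\dots,q_m>0$. The *barcode* of a cell is the vector of its $k$ characters.

A random mask hides some characters at some leaves. Given the tree, the mask is independent of everything else and independent across characters. Any given character is read in both of two given leaves with probability at least $(1-p_d)^2$. This covers the heritable and stochastic dropout of [1], under which the events of being read are positively correlated.

Each cell also has a *type* in $\{1,\dots,s\}$. Except in the birth–death model introduced later, types evolve down $\mathcal T$ as a continuous-time Markov chain with rate matrix $Q$, independently of the characters. The root type is arbitrary, and we assume neither stationarity nor reversibility. We observe the masked barcode and the type $\sigma_a$ of each leaf $a$.

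### Additional Definitions

Let $\mathcal Q_R$ be the set of rate matrices with off-diagonal entries in $[0,R]$. We write $|X|=\max_{i\ne j}|X_{ij}|$, and $\|\cdot\|$ for the maximum absolute row sum. A *$t$-family* is an equivalence class of leaves under the relation $\tau(a,b)\le t$. Fix $0<\ell\le g\le1$ and $B\ge2$.

**Definition 1 (Regular tree).** *The tree is $(\ell,g,B)$-regular if, for every integer $\nu\ge0$, its $(g+\nu\ell)$-families $F$ satisfy $\sum_F|F|^6\le B^{\nu+1}n$.*

In words, families of age $g$ have bounded size on average, and going back one more generation enlarges them by a bounded factor.

**Definition 2 (Well represented types).** *A triplet $(a,b|c)$ is good if $\tau(a,b)\ge g/B$ and $\tau(a,b)+\ell\le\tau(a,c)\le g$. The types are well represented if each type is carried by the outgroup of at least $n/B$ good triplets.*

## Summary of Results

The following statements concern the limit $\ell\to0$, with $\lambda$ and $s$ fixed. We write $O_P$ for boundedness in probability. The *uniform tree* is the complete binary tree with $h=1/\ell$ levels and all edges of length $\ell$.

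**Corollary 1.** *Fix $\Lambda\ge1$, an irreducible rate matrix $Q_0$, and then a sufficiently small $r>0$. If all edge lengths lie in $[\ell,\Lambda\ell]$ and $Q=rQ_0/\ell$, then with $k=O\big(\frac1{\ell(1-p_d)^2}\big)$ characters a polynomial-time estimator achieves $\ell|\hat Q-Q|=O_P(n^{-1/2})$.*

Sparse sampling costs only a logarithmic factor in $k$.

**Corollary 2.** *Retain each leaf of the uniform tree independently with probability $\rho$, and suppose $g=\ell(2+\lceil\log_2(1/\rho)\rceil)\to0$. If $Q=rQ_0/g$, with $Q_0$ and $r$ as above, then $k=O\big(\frac{\log(2/\rho)}{\ell(1-p_d)^2}\big)$ characters give $g|\hat Q-Q|=O_P(n^{-1/2})$.*

Types may also affect the growth of the tree.

**Corollary 3.** *Consider a fixed supercritical, irreducible multi-type birth–death process with positive division rates, run for time $1/\ell$ and sampled at a fixed known fraction. Then $k=O\big(\frac1{\ell(1-p_d)^2}\big)$ characters suffice to estimate all division, death and transition rates with error $O_P(n^{-1/2})$.*

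Finally, the accuracy and the number of characters have matching lower bounds.

**Corollary 4.** *The rate $n^{-1/2}$ in Corollaries 1–3 is optimal even when the tree is known. For any fixed $q_1,\dots,q_m$, the order $1/\ell$ in Corollaries 1 and 3 cannot be reduced, even without missing data.*

## Estimating Transition Rates with an Averaged Triplets Oracle

Throughout this section $\mathcal T$ is $(\ell,g,B)$-regular, $Q\in\mathcal Q_R$, and $Rg\le1/(16s)$. Constants $C$ depend only on $\lambda,s,B$. For a sufficiently large constant $\Gamma=\Gamma(\lambda,s,B)$, set
$$K=\lceil\Gamma g/(\lambda\ell^2)\rceil,\qquad\kappa=\lambda K,\qquad p(t)=1-e^{-\lambda t}.$$
Taking $\nu=\lceil1/\ell\rceil$ in Definition 1 gives the first of the inequalities
$$\log n\le(\log B)/\ell,\qquad K\ge\Gamma/(\lambda\ell).\tag{1}$$

### A Clock for Pairs of Cells

Split the characters into six blocks of size $\lfloor k/6\rfloor$. For distinct leaves $a,b$, take the first $K$ characters of block $r$ that are read in both leaves and unedited in $a$. Let $N^r_{ab}$ be the number of these that are edited in $b$.

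Suppose $k\ge Cg/(\ell^2(1-p_d)^2)$, with $C$ so large that each block has at least $2K$ eligible characters in expectation. By the Chernoff bound and (1), the probability that some block has fewer than $K$ for some pair is at most $6n^2e^{-K/4}\le1/n$. For the analysis we may therefore append infinitely many unmasked characters to each block. This changes the counts with probability at most $1/n$.

Let $\mathcal G_t$ be the $\sigma$-field generated by the mask and by the characters and types at all points of age at least $\min(t,1)$.

**Lemma 1.** *Condition on $\mathcal G_t$ and all types. Then different blocks are independent, the collections of counts within different $t$-families are independent, and $N^r_{ab}\sim\mathrm{Bin}(K,p(\tau(a,b)))$ whenever $\tau(a,b)\le t$.*

*Proof:* The independence statements follow from the Markov property. For the distribution, condition also on the characters along the lineage of $a$. This determines the $K$ chosen characters. By irreversibility, each is unedited at $LCA(a,b)$. Each is then edited on the path to $b$ independently with probability $p(\tau(a,b))$. ∎

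The counts ignore the outcomes of edits, so the indel distribution plays no role.

### Defining the Averaged Oracle

For an ordered triple $(a,b,c)$ of distinct leaves, define
$$S=\mathbf 1\{\max(N^1_{ab},N^1_{ac})\le Kp(g+\ell)\},$$
$$W=S\cdot\operatorname{sign}(N^2_{ac}-N^3_{ab})\cdot\operatorname{sign}(N^4_{bc}-N^5_{ab}),$$
where $\operatorname{sign}(0)=0$. The factor $S$ selects cells that appear closely related. The two signs test whether $c$ is the outgroup.

The *layer* of a triple is the least $\nu\ge0$ such that its age is at most $g+\nu\ell$. In Lemmas 2 and 3, expectations for a triple in layer $\nu$ are conditional on $\mathcal G_{g+\nu\ell}$ and all types. By Lemma 1 they are deterministic.

**Lemma 2.** *If $c$ is not the outgroup, then $E[W]=0$. If it is, then $E[W]\ge0$, and $E[W]\ge1/2$ when $(a,b|c)$ is good.*

*Proof:* The three factors of $W$ are independent. If $a$ is the outgroup, then $\tau(a,b)=\tau(a,c)$, so the first sign has mean zero by symmetry. If $b$ is the outgroup, the second sign has mean zero. If $c$ is the outgroup, the two signs have the same mean, so $E[W]\ge0$.

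For a good triplet, each count has variance at most $\kappa g$. Each of the four comparisons required for $W=1$ holds in expectation with a margin of at least $\kappa e^{-2\lambda}\ell$. By Chebyshev's inequality, each fails with probability at most $2e^{4\lambda}/\Gamma$. ∎

### Running the Chain Backwards

For a matrix $X$ with zero row sums, let $L_X=X\otimes I+I\otimes X$. Then $\|L_X\|\le4s|X|$, and $L_Q$ is the rate matrix for the types of two independent lineages. Applying $e^{-\tau(a,b)L_Q}$ to the law of $(\sigma_a,\sigma_b)$ gives the law at their LCA, where the two types are equal. We estimate this matrix without knowing $\tau(a,b)$.

Put $K'=\lceil K(1-e^{-\lambda}/2)\rceil$. For $0\le u<K'$, let $w_u=1/(\lambda(K-u))$, which is at most $2e^\lambda/\kappa$. With $N=\min(N^6_{ab},K')$, define
$$\hat\tau=\sum_{u<N}w_u,\qquad y=\hat\tau/g,\qquad G_X=\prod_{u<N}(I-w_uL_X).$$

**Lemma 3.** *For a triple in layer $\nu$, with $\tau=\tau(a,b)$:*

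*i) $\|e^{\tau L_Q}E[G_Q]-I\|\le CR\tau/n$ and $E[\hat\tau]\ge\tau/2$.*

*ii) $E[Se^y]\le C(4B)^{-2\nu}$.*

*Proof:* i) Realize $N^6_{ab}$ as the value at time $\tau$ of a process $N_t$ that starts at 0 and jumps from $u$ to $u+1$ at rate $\lambda(K-u)$. Write $L=L_Q$, and let $G(u)$ be the value of $G_Q$ when the count is $u$. For $u<K'$, the jump rate is $1/w_u$ and $G(u+1)-G(u)=-w_uLG(u)$. Hence
$$\tfrac d{dt}E[G(N_t)]=-L\,E[G(N_t)\mathbf 1\{N_t<K'\}],$$
$$\tfrac d{dt}\big(e^{tL}E[G(N_t)]\big)=e^{tL}L\,G(K')\,P[N_t\ge K'].$$
Here $\|e^{tL}\|=1$ and $\|G(K')\|\le\exp(8sRe^\lambda/\lambda)\le\exp(e^\lambda/(2\lambda\ell))$. For $t\le1$, Hoeffding's inequality gives $P[N_t\ge K']\le\exp(-Ke^{-2\lambda}/2)$. By (1), the product of these two bounds is at most $1/n$ for large $\Gamma$. Integrating gives the first claim. In the same way, $E[\hat\tau]=\int_0^\tau P[N_t<K']\,dt\ge\tau/2$.

ii) We have $y\le2e^\lambda N^6_{ab}/(\kappa g)$, $\kappa g\ge\Gamma$ and $\tau\le(\nu+1)g$. The binomial moment generating function therefore gives $E[e^y]\le\exp(4e^\lambda(\nu+1))$.

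If $\nu\ge3$, one of $\tau(a,b),\tau(a,c)$ exceeds $g+(\nu-1)\ell$. The corresponding count in block 1 dominates a binomial variable whose mean is at most $\kappa\nu g$ and exceeds the threshold by at least $\kappa e^{-\lambda}(\nu-2)\ell$. The Chernoff bound gives
$$E[S]\le\exp\Big(-\frac{\kappa e^{-2\lambda}(\nu-2)^2\ell^2}{2\nu g}\Big)\le\exp(-\Gamma e^{-2\lambda}\nu/18).$$
Since $S$ and $y$ are independent, the claim follows for large $\Gamma$. ∎

### The Estimator

For types $i\ne j$, define the following sums over all ordered triples:
$$M_{ij}(X)=\sum W\,\mathbf 1\{\sigma_c=i\}\,G_X[(\sigma_a,\sigma_b),(i,j)],\qquad J_i=\sum W\,\mathbf 1\{\sigma_c=i\}\,\hat\tau.$$
We will see that $M(Q)$ has mean almost zero. The condition $\sigma_c=i$ separates transitions $i\to j$ from transitions $j\to i$.

**Rewinding Algorithm**

```
procedure EstimateRates
    compute all counts and J_1, ..., J_s
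    if some J_i ≤ 0 then return the zero matrix
    X ← 0
    repeat ⌈log2 n⌉ times
        simultaneously for all i ≠ j:
            X_ij ← the point of [0, R] nearest to X_ij + M_ij(X) / J_i
        set the diagonal of X so that its rows sum to zero
    return X
end procedure
```

The algorithm runs in polynomial time. Besides the data, it uses only $\lambda,s,\ell,g,B$ and $R$. The next lemma controls the dependence between triples.

**Lemma 4.** *For each triple $x$, let $\xi_x$ be a function of its counts and types, with $E[\xi_x^2]\le v^2(2B)^{-2\nu}$ in layer $\nu$. Let $\bar\xi_x=E[\xi_x\mid\mathcal G_{g+\nu\ell}]$. Then*
$$\Big\|\sum_x(\xi_x-\bar\xi_x)\Big\|_{L^2}\le2v\sqrt{Bn}.$$
*The same holds if $\bar\xi_x$ is conditioned on all types as well.*

*Proof:* Group the terms of layer $\nu$ by $(g+\nu\ell)$-family. Under either conditioning, the group sums are independent and centered. The sum for a family $F$ has $L^2$ norm at most $|F|^3v(2B)^{-\nu}$. By regularity, the whole layer has norm at most $v(2B)^{-\nu}\sqrt{B^{\nu+1}n}$. Now sum over $\nu$. ∎

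**Theorem 1.** *There are constants $C,c_0>0$, depending only on $\lambda,s,B$, with the following property. Suppose $\mathcal T$ is $(\ell,g,B)$-regular, $Q\in\mathcal Q_R$ with $Rg\le c_0$, and*
$$k\ge\frac{Cg}{\ell^2(1-p_d)^2}.$$
*Then for every $\zeta\in(0,1)$, the output $\hat Q$ of the Rewinding Algorithm satisfies*
$$P\Big[\text{the types are well represented and }|\hat Q-Q|>C\sqrt{\tfrac R{ng\zeta}}\Big]\le\zeta+\frac Cn.$$

*Proof:* Let $\chi$ indicate that $\sigma_a,\sigma_b,\sigma_c$ are not all equal. For a triple in layer $\nu$,
$$P[\chi=1\mid\mathcal G_{g+\nu\ell}]\le3s(\nu+1)Rg.\tag{2}$$
By regularity, layer $\nu$ contains at most $B^{\nu+1}n$ triples.

*Step 1: the equation nearly holds at $Q$.* Let $\xi$ be a summand of $M_{ij}(Q)$. If $c$ is not the outgroup, then $\bar\xi=0$ by Lemmas 1 and 2.

If $c$ is the outgroup, let $l$ be the type at $LCA(a,b)$. Given $\mathcal G_{g+\nu\ell}$, $l$ and $\sigma_c$, the matrix entry in $\xi$ has mean
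$$\big(e^{\tau(a,b)L_Q}E[G_Q]\big)[(l,l),(i,j)].$$
This entry of the identity matrix is zero, because $i\neq j$. Lemma 3 thus gives $|\bar\xi|\le C(4B)^{-2\nu}(\nu+1)Rg/n$. Summing over triples, $\sum|\bar\xi|\le CRg$.

Next, $\|G_Q-I\|\le e^{4sR\hat\tau}-1\le CRg\,e^{y/2}$. Hence $\xi^2\le CS(\chi+(Rg)^2e^y)$. By (2) and Lemma 3 ii), Lemma 4 applies with $v=C\sqrt{Rg}$. We conclude that
$$\|M_{ij}(Q)\|_{L^2}\le C\sqrt{Rgn}.\tag{3}$$

*Step 2: the slope is large.* Apply Lemma 4 to $J_i$, conditioning on all types. Since $y^2\le e^y$, we may take $v=Cg$. By Lemmas 2 and 3, every conditional mean is nonnegative, and each good triplet with $\sigma_c=i$ contributes at least $g/(4B)$. So, outside an event of probability $C/n$, well represented types imply
$$J_i\ge ng/(8B^2)\quad\text{for all }i.\tag{4}$$

*Step 3: the equation is nearly linear.* Let $X\in\mathcal Q_R$ and $\Delta=X-Q$. In the expansion of $G_X$, the coefficient of $(-L_X)^u$ lies between 0 and $\hat\tau^u/u!$. Also, $\|L_X^u-L_Q^u\|\le u(4sR)^{u-1}\|L_\Delta\|$. Therefore
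$$\|G_X-G_Q+\hat\tau L_\Delta\|\le\hat\tau\|L_\Delta\|(e^{4sR\hat\tau}-1)\le CRg^2e^{y/2}|\Delta|.$$
If $\chi=0$ and $\sigma_c=i$, then $L_\Delta[(\sigma_a,\sigma_b),(i,j)]=\Delta_{ij}$. It follows that, for all $X\in\mathcal Q_R$ simultaneously,
$$|M_{ij}(X)-M_{ij}(Q)+J_i\Delta_{ij}|\le H|\Delta|,\qquad H=Cg\sum Se^{y/2}(\chi+Rg).$$
By (2) and Lemma 3 ii), the conditional means of the terms of $H$ add up to at most $CRg\cdot ng$. Lemma 4 applies to $H$ with $v=Cg$. For small $c_0$, this gives $H\le ng/(16B^2)$ outside an event of probability $C/n$.

*Step 4: the iteration converges.* Together with (4), the last bound gives $H\le J_i/2$. Projection onto $[0,R]$ cannot increase the distance to $Q_{ij}$. So each round replaces $X$ by a matrix $X'$ with
$$|X'-Q|\le\tfrac12|X-Q|+\max_{i\ne j}|M_{ij}(Q)|/J_i.$$
Thus $|\hat Q-Q|\le R/n+2\max_{i\neq j}|M_{ij}(Q)|/J_i$. The theorem follows from (3), (4) and Chebyshev's inequality. ∎

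**Proof of Corollaries 1 and 2:** We first find a constant $B_0$ for which the tree is regular and has at least $n/B_0$ good triplets.

In Corollary 1, take $g=2\Lambda\ell$. A $(g+\nu\ell)$-family has at most $2^{2\Lambda+\nu}$ leaves. For small $\ell$, every $g$-family has at least three leaves, and all its triplets are good. So $B_0=2^{10\Lambda}$ works.

In Corollary 2, put $\bar n=\rho2^h$, so that $n/\bar n\to1$ in probability. There are at most $\bar n$ subtrees of age $\min(g+\nu\ell,1)$. Their numbers of retained leaves are independent binomials with mean at most $2^{\nu+3}$. The sixth and twelfth moments of these binomials are $O(64^\nu)$ and $O(64^{2\nu})$. By Chebyshev's inequality and a union bound, $\sum|F|^6=O(128^\nu\bar n)$ for all $\nu$, with probability $1-O(1/\bar n)$.

Moreover, there are at least $\bar n/8$ subtrees of age $g$. Each independently contains a retained triplet with $\tau(a,b)=g-\ell$ and $\tau(a,c)=g$ with probability at least $(1-1/e)^3$. So an absolute constant $B_0$ works with probability tending to 1.

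We now check representation in both cases. Let $\pi_0$ be the smallest stationary probability of $Q_0$. Choose $t\ge g$ to be a constant multiple of $g$ such that all entries of $e^{tQ}$ exceed $\pi_0/2$. A $t$-family has at most $2^{t/\ell}=o(n)$ leaves. By Cauchy–Schwarz and regularity at $\nu=0$, it contains $o(n)$ good triplets, out of at most $B_0n$ in total.

Given the types at age $t$, the $t$-families are independent. The number of good triplets with outgroup type $i$ therefore has conditional mean at least $\pi_0n/(2B_0)$ and conditional variance $o(n^2)$. So the types are well represented for $B=4B_0/\pi_0$, with probability tending to 1. This $B$ does not depend on $r$, so Theorem 1 applies when $r$ is small. ∎

## Type-Dependent Division and Death

We now let types shape the tree. Rescale time so that the experiment lasts $T=1/\ell$ and each character is edited at rate $\lambda/T$. Start from one cell. A cell of type $i$ divides into two cells of type $i$ at rate $\beta_i$, dies at rate $\mu_i$, and switches to type $j$ at rate $Q_{ij}$. Each cell alive at time $T$ is observed independently with a fixed known probability $\rho$. Given the genealogy and types, the characters and mask are generated as before.

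Let $\Theta$ be the set of parameters $\vartheta=(\beta,\mu,Q)$ with $\beta_i\in[1/B,B]$, $\mu_i\in[0,B]$ and $Q\in\mathcal Q_B$. Put $A=Q+\operatorname{diag}(\beta-\mu)$.

**Theorem 2.** *Let $\vartheta\in\Theta$ have irreducible $Q$. Suppose the leading eigenvalue $\alpha$ of $A$ is positive and its left eigenvector $\pi^*$, normalized to sum to 1, has entries at least $1/B$. There is $C=C(\lambda,s,B)$ such that, if $k\ge CT/(1-p_d)^2$, an estimator achieves $\hat\vartheta-\vartheta=O_P(n^{-1/2})$ as $T\to\infty$, conditionally on non-extinction.*

*Proof:* Take $K=\lceil\Gamma T/\lambda\rceil$ and $\kappa=\lambda K/T$, for a large constant $\Gamma$. We may again append characters to the blocks, since $E[n^2]e^{-K/4}\to0$. By Lemma 1, $I^r_{ab}=\mathbf 1\{N^r_{ab}=0\}$ has conditional mean $e^{-\kappa\tau(a,b)}$. For $i\ne j$, define the following sums over ordered pairs and triples:
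$$U_i=\sum I^1_{ab}\mathbf 1\{\sigma_a=\sigma_b=i\},\qquad U_i'=\sum I^1_{ab}I^2_{ab}\mathbf 1\{\sigma_a=\sigma_b=i\},$$
$$V_{ij}=\sum I^1_{ab}I^2_{ac}(I^3_{ab}-I^4_{ac})(I^5_{ab}-I^6_{bc})\mathbf 1\{\sigma_a=\sigma_c=i,\ \sigma_b=j\}.$$
As in Lemma 2, the weight in $V_{ij}$ has mean zero unless $c$ is the outgroup. In that case its mean is $f(\kappa\tau(a,b),\kappa\tau(a,c))$, where $f(u,v)=e^{-u-v}(e^{-u}-e^{-v})^2$.

*Step 1: means.* Write $P(t)=e^{tA}$ for the mean matrix of the process, and fix one of the three statistics. Consider a cell of type $z$ alive at age $t$. We sum over the divisions among its descendants, using the independence of the two daughters of each division. This shows that its descendant tuples of age in $dv$ contribute $\rho\,(P(t-v)\varphi(v))_z\,dv$ in expectation, for the following vector $\varphi$.

For $U_i$ and $U_i'$, with $r=1$ and $r=2$ respectively,
$$\varphi_l(v)=2\rho\beta_lP(v)_{li}^2e^{-r\kappa v}.$$
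For $V_{ij}$,
$$\varphi_l(v)=4\rho^2\beta_lP(v)_{li}\int_0^v\sum_{l'}P(v-u)_{ll'}\beta_{l'}P(u)_{l'i}P(u)_{l'j}f(\kappa u,\kappa v)\,du.$$
Set $\psi=\int_0^\infty P(-v)\varphi(v)\,dv$. For large $\Gamma$ this converges uniformly on $\Theta$.

*Step 2: each statistic equals $\sum_a\psi_{\sigma_a}+O_P(e^{\alpha T/2})$.* For $1\le\nu\le\lceil T\rceil$, let $t_\nu=\min(\nu,T)$, and let $\psi^\nu$ be the part of the integral over $(\nu-1,t_\nu]$. For each cell alive at age $t_\nu$, let $Y$ be the contribution of its descendant tuples with ages in that interval, minus the sum of $\psi^\nu_{\sigma_a}$ over its observed descendants. By Step 1, $Y$ has mean zero whatever the type of that cell.

For fixed $\nu$, these variables are orthogonal. Indeed, they are independent given the genealogy, the types, the mask and the characters at age $t_\nu$. By Lemma 1, their conditional means depend only on the genealogy and types of their own families. Those means are in turn independent and centered given the population at age $t_\nu$.

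Each family is dominated by a pure birth process of rate $B$, so its size has sixth moment $O(e^{6B\nu})$. Each tuple's weight has conditional second moment at most $e^{-\kappa(\nu-1)}$, and the entries of $\psi^\nu$ are at most $C_1^\nu e^{-\kappa(\nu-1)}$ in absolute value. Hence $E[Y^2]\le C_2^\nu e^{-\kappa(\nu-1)}$, where $C_1,C_2$ depend only on $s,B$.

The expected number of cells at any time is $O(e^{\alpha T})$. For large $\Gamma$, the $L^2$ norms of the layers therefore sum to $O(e^{\alpha T/2})$. The part of $\psi$ beyond age $T$ contributes $o_P(1)$.

*Step 3: inversion.* Let $\pi$ be the row vector of observed type frequencies. We use the limit theorem for irreducible supercritical Markov branching processes with finite offspring variance [14, Chapter V]. It states that $e^{-\alpha T}$ times the vector of type counts converges almost surely to a multiple of $\pi^*$, positive on non-extinction. On that event, $e^{\alpha T}/n=O_P(1)$ and $\pi\to\pi^*$ in probability.

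Put $c_f=\iint_{0<u<v}u f(u,v)\,du\,dv>0$, and form the vector
$$Z=\Big(\frac{\kappa U_i}{2\rho n},\ \frac{\kappa^3V_{ij}}{4\rho^2c_fn},\ \frac{\kappa^2(U_i-2U_i')}{\rho n}\Big).$$
Let $\Phi(\vartheta)$ be obtained by replacing each statistic in $Z$ by its prediction $n\pi\psi$. Step 2 gives $Z=\Phi(\vartheta)+O_P(n^{-1/2})$.

Rescale the integration variables by $\kappa$ and expand the matrix exponentials. For the pair statistics this gives
$$\kappa\pi\psi=2\rho\beta_i\Big(\frac{\pi_i}r+\frac{2\pi_iA_{ii}-(\pi A)_i}{r^2\kappa}\Big)+O(\rho\kappa^{-2}).$$
For $V_{ij}$, every term except $l=l'=i$ contains at least two off-diagonal entries of $P$, each of order $1/\kappa$. We obtain
$$\Phi(\vartheta)=\Big(\pi_i\beta_i,\ \ \pi_i\beta_i^2A_{ij},\ \ \beta_i\big(\pi_iA_{ii}-\textstyle\sum_{l\ne i}\pi_lA_{li}\big)\Big)+O(1/\kappa).$$
The exponential weights dominate the Taylor remainders and their first derivatives in $\vartheta$. So the error term also has Lipschitz constant $O(1/\kappa)$ on $\Theta$.

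When all $\pi_i\ge1/(2B)$, the leading map has a Lipschitz inverse. Its three parts determine, in turn, $\beta_i$, $A_{ij}$ and $A_{ii}$, and then $\mu_i=\beta_i-\sum_jA_{ij}$. For large $\Gamma$, the map $\Phi$ is therefore bi-Lipschitz on $\Theta$. It remains to take $\hat\vartheta$ minimizing the distance between $\Phi(\hat\vartheta)$ and $Z$ over a grid of mesh $1/n$ in $\Theta$. ∎

Corollary 3 follows by choosing $B$ large enough.

## Lower Bounds on the Number of Characters

In this section there is no missing data, and the leaf labels are assigned uniformly at random. A lower bound for random labels implies one for the worst labeling. The data are then equivalent to the *table* that counts the leaves of each barcode and type. The parameters $\lambda$ and $q_1,\dots,q_m$ are fixed, and constants may depend on them.

We begin with two elementary benchmarks.

**Proposition 1.** *i) In the settings of Corollaries 1–3, no estimator has error $o_P(n^{-1/2})$ uniformly near the true parameter, even if it sees the tree and all ancestral types.*

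*ii) On the uniform tree with $R=O(1/\ell)$, exact reconstruction with probability at least $1/2$ requires $k=\Omega(\log n/\ell)$. If $k=O(1/\ell)$, every method misses a constant fraction of the sister pairs in expectation.*

*Proof:* i) Raise a positive rate $Q_{ij}$ by $\eta$. The relative entropy between the two laws of the complete history is at most $\eta^2/Q_{ij}$ times the expected total edge length. In time units for which the rates are constant, that length is $O(E[n])$. So the laws cannot be told apart reliably when $\eta$ is a small multiple of $E[n]^{-1/2}$.

ii) Generate edits and transitions from independent Poisson clocks. In each four-leaf clade, independently, no clock rings on its six edges with probability at least $e^{-6(\lambda k+s^2R)\ell}$. The four leaves then have identical data. Whenever they have identical data, their three pairings are equally likely given the data and the rest of the tree. For $k=O(1/\ell)$ this happens in a constant fraction of the clades in expectation. For $k$ below a small multiple of $\log n/\ell$, it happens in some clade with probability tending to 1. ∎

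### Short Barcodes Are Widely Shared

For $\Lambda\ge1$, let $\mathcal U(h,\Lambda)$ be the complete binary tree of height 1 with $h$ levels in which the last two levels have edges of length $\ell$ and all other edges have length $\Lambda\ell$. Thus $n=2^h$ and $h\asymp1/\ell$. The uniform tree is $\mathcal U(h,1)$.

**Lemma 5** (proof in the appendix). *Fix $\Lambda\ge1$ and $\delta,\zeta\in(0,1)$. There is $c_0>0$ such that the following holds on $\mathcal U(h,\Lambda)$ for $k\le c_0h$ and large $h$. With probability at least $1-\zeta$, at every level $t\ge\delta h$, each of the $(m+1)^k$ barcodes is carried by at least $2^{t-\delta h}$ nodes.*

### The Direction of Transitions

Let the types be the integers modulo 3, with a uniformly random root type. Under $Q^+$, type $i$ moves to $i+1$ at rate $R$ and to $i-1$ at rate $R/2$. Under $Q^-$ the two rates are exchanged.

**Theorem 3.** *Consider either of the following settings:*

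*i) the tree $\mathcal U(h,\Lambda)$ with $R=r/\ell$, where $r>0$ is fixed and $\Lambda=\max(1,2/r)$;*

*ii) the model of Theorem 2 with $\beta_i=1$, $\mu_i=0$, $\rho=1$ and $R=1$.*

*For every $\zeta>0$ there is $c_0>0$ such that, if $k\le c_0/\ell$ and $\ell$ is small, the laws of the data under $Q^+$ and $Q^-$ are within total variation distance $\zeta$.*

Setting ii) satisfies the hypotheses of Theorem 2. In setting i), the tree is $(\ell,2\ell,2^{10})$-regular and has $n$ good triplets, whatever $\Lambda$ is. By the argument for Corollary 1, the types are well represented with probability tending to 1, for an absolute constant $B$. So Theorem 1 applies when $r$ is small. For these instances, a constant factor in $k$ separates estimation at the rate $n^{-1/2}$ from guessing the direction almost at random.

*Proof:* Generate the types by two kinds of events. At rate $3R/2$ the type is *refreshed*, meaning redrawn uniformly. At rate $R/2$ it moves by $+1$ under $Q^+$, or by $-1$ under $Q^-$. A *cluster* is a maximal set of leaves joined by paths with no refresh. Put $\bar n=E[n]$. We use two facts, checked at the end.

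- (a) The clusters $\mathcal C$ satisfy $E\sum_{\mathcal C}|\mathcal C|^3=O(\bar n)$.
- (b) With probability at least $1-\zeta/2$, every barcode is carried by at least $\bar n^{0.9}$ single-leaf clusters.

Condition on the tree, the barcodes and the refresh points, and assume the event in (b). The types in different clusters are independent. Within a cluster, their law under $Q^-$ is that of their negatives under $Q^+$.

Each $\sigma_a$ is uniform. For two leaves in a cluster, the law of $(\sigma_a,\sigma_b)$ is invariant under adding a constant to both. It is also invariant under exchanging them, since they are equally far from their LCA. It is therefore invariant under negation. So all one-leaf and two-leaf marginals agree under $Q^+$ and $Q^-$.

The barcode totals are fixed, so we record only the counts of types 1 and 2. Reserve $3N$ single-leaf clusters of each barcode, where $N=\lfloor\bar n^{0.9}/3\rfloor$. Under either chain, their contribution to the table has law $\phi*\phi*\phi$, where $\phi$ is the law for $N$ cells of each barcode.

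Let $I+\Delta_a$ be the translation operator, acting on signed measures, that adds leaf $a$ to the table. Thus $\Delta_a=0$ if $\sigma_a=0$. We claim that
$$\|\Delta_a\phi\|_1\le CN^{-1/2}.$$
To see this for $\sigma_a\ne0$, condition on which of the $N$ cells with the barcode of $a$ have type $0$ or $\sigma_a$. If there are $N'$ of them, the relevant count is $\mathrm{Bin}(N',1/2)$. Shifting it by one changes its law by $O((N'+1)^{-1/2})$ in $\ell^1$. Averaging over $N'\sim\mathrm{Bin}(N,2/3)$ proves the claim.

Now switch the unreserved clusters from $Q^+$ to $Q^-$ one at a time. Order the leaves of a cluster $\mathcal C$ and expand:
$$\prod_{a\in\mathcal C}(I+\Delta_a)=I+\sum_a\Delta_a+\sum_{a<b}\Delta_a\Delta_b+\sum_{a<b<c}\Delta_a\Delta_b\Delta_c\prod_{d>c}(I+\Delta_d).$$
The terms of degree at most two have the same expectation under both chains. For each remaining term,
$$\|\Delta_a\Delta_b\Delta_c(\phi*\phi*\phi)\|_1\le\|\Delta_a\phi\|_1\|\Delta_b\phi\|_1\|\Delta_c\phi\|_1\le CN^{-3/2}.$$
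Translations and convolution with the other clusters do not increase this norm. So the switch changes the law of the table by $O(|\mathcal C|^3N^{-3/2})$. Summing over clusters and using (a), the total variation distance is at most $\zeta/2+O(\bar n^{-0.35})$.

*Checking (a) and (b) in setting i).* Fix a leaf $a$. At most $4^u$ pairs $(b,c)$ have $LCA(a,b,c)$ exactly $u$ levels above $a$. A long edge avoids refreshes with probability at most $e^{-3}<1/8$. So such a triple lies in one cluster with probability at most $8^{2-u}$, which gives (a). For (b), apply Lemma 5 with $\delta=0.05$ and $t=h$. Each leaf's own edge contains a refresh independently with constant probability, so (b) follows from the Chernoff bound.

*Checking (a) and (b) in setting ii).* Clusters start at the root or at a refresh, and there are $O(e^T)$ refreshes in expectation. Each cluster evolves as a birth–death process with rates 1 and $3/2$, whose total progeny has a finite third moment. This gives (a).

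The cells with no edits form a birth–death process with birth rate 1 and death rate at most $\lambda c_0\le0.01$. At time $0.98T$ it is extinct with probability at most $\lambda c_0$. Otherwise its size is geometric with mean at least $e^{0.97T}$, so it exceeds $e^{0.95T}$ with probability tending to 1.

Follow one line of descent from each of these cells. Independently, each line ends in any prescribed barcode with probability at least $a_0^k$, for a constant $a_0>0$. With probability at least $1/2$, independently of its barcode, it has a refresh after its last division. For small $c_0$, the Chernoff bound and a union bound over barcodes give (b). ∎

### Accuracy on the Uniform Tree

Theorem 3 uses types that mix quickly relative to most divisions. The next result shows that the rate $n^{-1/2}$ requires $\Omega(1/\ell)$ characters on the uniform tree at every fixed switching rate per generation, however slow.

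**Theorem 4** (proof in the appendix). *On the uniform tree, let two types switch at rate $r/\ell$ in each direction, from a given root type. For all $r>0$ and $\epsilon,\zeta\in(0,1)$, there is $c_0>0$ such that the following holds. If $k\le c_0/\ell$ and $\ell$ is small, the laws of the data for the parameters $r$ and $r+n^{-\epsilon}$ are within total variation distance $\zeta$.*

**Proof of Corollary 4:** The first statement is Proposition 1 i). For Corollary 1, apply Theorem 4 with $\epsilon=1/4$: for one of the two parameters, any estimator errs by at least $n^{-1/4}/2$ with probability at least $(1-\zeta)/2$. For Corollary 3, apply Theorem 3 ii). ∎

## Discussion

The capacity that a recorder needs depends on the goal of the experiment. For a population that doubles $h$ times, exact reconstruction needs $\Omega(h^2)$ sites. Under our assumptions, $\Theta(h)$ sites are necessary and sufficient to estimate transition rates with the same order of accuracy as on the true tree. Above that level, further sites can improve the error only by a constant factor. The upper bounds use only whether a site has been edited, so they also apply to recorders with a single editing outcome.

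The results have limits. The constants are not optimized and we report no simulations, so we do not claim that any existing recorder meets our bounds. We assume a known, constant editing rate, missing data independent of the edits, and Markov types observed without error. Theorem 1 requires transitions to be infrequent on the time scale $g$. Theorem 2 removes that condition at the price of a specific growth model. The lower bounds use a fixed finite set of outcomes, and we have not shown that the dependence on $g/\ell$ or $p_d$ is optimal. Finding the exact number of sites per generation at which the optimal rate becomes attainable remains open.

## Additional Proofs

### Proof of Lemma 5

Let $Z_t$ count the nodes at level $t$ with no edits. For large $h$, an edge receives an edit with probability at most $\lambda k\Lambda\ell\le2\lambda c_0$. For small $c_0$ we therefore have $E[Z_t]\ge(3/2)^t$, and the increments of the martingale $Z_t/E[Z_t]$ have total variance $O(c_0)$. By Kolmogorov's maximal inequality, with probability $1-O(c_0)$,
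$$Z_t\ge E[Z_t]/2\ge2^{t-1}e^{-\lambda k}\quad\text{for all }t.$$

Put $u=\lfloor\delta h/2\rfloor$ and fix $t\ge\delta h$. From each unedited node at level $t-u$, follow one fixed path to level $t$. The length of this path is between a positive constant and 1. So it ends in any prescribed barcode with probability at least $a_0^k$, for a constant $a_0>0$. These events are independent given level $t-u$.

If the displayed bound holds at level $t-u$ and $c_0$ is small, the conditional mean number of such paths is at least $2^{t-3\delta h/4}\ge2^{\delta h/4}$. The count falls below half its mean with probability at most $\exp(-2^{\delta h/4}/8)$. A union bound over the at most $h(m+1)^k$ pairs of a level and a barcode completes the proof. ∎

### Proof of Theorem 4

A sum of independent indicators with variance $v$ is within total variation distance $O(v^{-1/2})$ of the normal law with the same mean and variance, rounded to the nearest integer [15, Theorem 7.1]. Comparing two normal laws gives the following consequence. For $f,f'$ in a compact subinterval of $(0,1)$ and any integer $z$,
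$$d_{TV}\big(\mathrm{Bin}(N,f)+z,\ \mathrm{Bin}(N,f')\big)\le C\Big(\frac{1+|z-N(f'-f)|}{\sqrt N}+|f'-f|\Big).\tag{5}$$

Call the types $\pm1$, and put $\eta=n^{-\epsilon}$ and $\omega=\eta^{1/200}$. Primes refer to the parameter $r+\eta$. Along each edge the type is multiplied by an independent sign, with mean $\theta=e^{-2r}$ or $\theta'=\theta e^{-2\eta}$. The probabilities $f,f'$ of a negative sign satisfy $0\le f'-f\le\eta$.

Let $t_0=\lceil\epsilon h/2\rceil$. Choose $c_0$ so that there are at most $1/\omega$ barcodes. By Lemma 5 we can also ensure that, with probability at least $1-\zeta/2$, each barcode is carried by at least $\omega2^t$ nodes at each level $t\ge t_0$.

We couple the two processes level by level, using the same barcodes in both. If some level violates this lower bound, or a step below fails, we give up and continue the processes independently.

Let $Y_t(x)$ be the sum of the types of the level-$t$ nodes with barcode $x$. Put
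$$\gamma_t=e^{2\eta(h-t)},\qquad v_t=\eta^{1/5}2^{t/2}.$$
Then $\gamma_{t+1}\theta=\gamma_t\theta'$ and $1\le\gamma_t\le1+4\eta h$. The factor $\gamma_t$ compensates in advance for the faster decay of the primed process. We maintain two conditions:

- (I) $|Y_t'(x)-\gamma_tY_t(x)|\le v_t$ for all $x$.
- (II) The processes disagree on at most $t\eta^{2/5}2^t$ nodes of level $t$.

Up to level $t_0$ we make the processes identical, with failure probability at most $2^{t_0+1}\eta=o(1)$. Both conditions then hold at $t_0$, because $4\eta h2^{t_0}\le1\le v_{t_0}$. Suppose they hold at level $t$, and condition on the construction so far.

*A provisional step.* Draw the barcodes $x_u$ of the nodes $u$ at level $t+1$. Let $p_u,p_u'$ be the types of the parent of $u$. Draw independent pairs of signs $(\xi_u,\xi_u')$, with means $\theta,\theta'$, that differ with probability at most $\eta$. The resulting discrepancy for barcode $x$ is
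$$e(x)=\sum_u\mathbf 1\{x_u=x\}(p_u'\xi_u'-\gamma_{t+1}p_u\xi_u).$$
Its terms are independent. If $\Pi$ is the transition matrix of barcodes along an edge, its mean is
$$2\theta'\sum_{x'}\Pi(x',x)\big(Y_t'(x')-\gamma_tY_t(x')\big).$$
By (I) this is at most $2v_t/\omega$ in absolute value. By (II) the variance is at most $Chv_t^2$. Hence $E|e(x)|\le Cv_t/\omega$.

Since $h\eta^{2/5}=o(\omega)$, condition (II) lets us choose, for each $x$, a set $A_x$ of $N_x\ge\omega2^{t-1}$ nodes with barcode $x$ on which $p_u$ and $p_u'$ all equal one value $\pi_x$. We choose these sets without looking at the new signs, and take them empty if the coupling has failed.

Let $D_x$ be the conditional mean of $e(x)$ given the new barcodes and the signs outside these sets. By Jensen's and Markov's inequalities, with probability $1-O(\omega)$,
$$|D_x|\le v_t/\omega^3\quad\text{for all }x.$$

*The correction.* Keep the signs outside the sets $A_x$ and redraw those inside, independently for each $x$. Let $z_x$ be the integer nearest to $N_x(f'-f)+\pi_xD_x/2$. By (5), we can couple the numbers of negative signs, $F_x\sim\mathrm{Bin}(N_x,f)$ and $F_x'\sim\mathrm{Bin}(N_x,f')$, so that $F_x'=F_x+z_x$ except with probability $O(\eta^{1/5}\omega^{-7/2})=O(\omega^2)$. Place the negative signs on uniformly random subsets of $A_x$ of these sizes, with the smaller inside the larger. Each process retains its correct law.

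On success,
$$Y_{t+1}'(x)-\gamma_{t+1}Y_{t+1}(x)=D_x-2\pi_x\big[(F_x'-N_xf')-\gamma_{t+1}(F_x-N_xf)\big].$$
By the choice of $z_x$,
$$|Y_{t+1}'(x)-\gamma_{t+1}Y_{t+1}(x)|\le1+2(\gamma_{t+1}-1)|F_x-N_xf|.\tag{6}$$
Chebyshev's inequality now gives (I) at level $t+1$, except with probability $O(h^2\eta^{8/5}/\omega)$.

For (II), at most $t\eta^{2/5}2^{t+1}$ nodes have parents on which the processes disagree. Outside the sets $A_x$, the new signs differ at no more than $\eta^{2/5}2^t$ nodes, except with probability $2\eta^{3/5}$. Inside them, the number of differing signs is
$$\sum_x|z_x|\le\eta2^{t+1}+v_t/\omega^4\le(2\eta+\eta^{0.43})2^t\le\eta^{2/5}2^t,$$
where we used $2^{-t/2}\le\eta^{1/4}$. This gives (II) at level $t+1$.

*Conclusion.* Apart from the event excluded by Lemma 5, each level fails with probability $O(\omega)$, and $h\omega\to0$. At the last level $\gamma_h=1$, so (6) gives $|Y_h'(x)-Y_h(x)|\le1$. Both sums have the parity of the number of leaves with barcode $x$, so they are equal. The two tables therefore coincide with probability at least $1-\zeta$ for large $h$. ∎
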